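\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{propos}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newcommand{\po}{p^{opt}}
\newcommand{\X}{\mathbb X}
\newcommand{\FG}{\mathrm{FG}}

\begin{document}
\title{Order-Optimal Average Residuals for Certified Real-Time\\ Convex MPC with Deterministic First-Order Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-dependent updating scheme is given for Model Predictive Control when one gradient iteration takes time $\tau_c$ and a prediction over time $s$ has error at most $E^0+E^1s$. The cost is smooth and strongly convex, the constraints have a smooth convex penalty with an error bound, the data are Lipschitz, and the state can be measured between updates. For small $\tau_c$, $E^0$, $E^1$ and an accurate first plan, the state reaches a set where the state penalty is $O(E^0+E^1+\tau_c^r)$. Here $r=1$ if the usual cost decrease holds for optimal plans, and $r=2$ if it holds for admissible plans. The last term is absent if a Lipschitz hot start realizes the decrease. When the target set lies well inside the working region, the same bound holds for the long-run average, and no deterministic first-order controller can improve the order of that average uniformly in the dimension. Constraint violation at the updates is $O(E^0+E^1\tau_c)$, up to a term exponentially small in the number of iterations per period.
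\end{abstract}

\begin{IEEEkeywords}
MPC, Certification, Real-time, Practical stability, Lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A predictive controller \cite{Mayne} must act on whatever its optimizer has produced by the next update. More iterations improve the solution, but the state information behind it gets older. A real-time certificate has to account for both effects, and should say how closed-loop accuracy depends on processor speed.

Iteration bounds for the fast gradient method in MPC were developed in \cite{Richter}. Alamir \cite{Alamir} treated general convex constraints by a penalty and brought the iteration time $\tau_c$ into the stability analysis. His main result \cite[Prop.~V.2]{Alamir} assumes that an inequality in the solver precision is solvable. It then gives a state-dependent period that steers the state to $\{q\le\bar q_{min}\}$, where $q$ is the state penalty, together with a bound on constraint violation. Hard constraints are covered when they do not involve the state.

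Other analyses use different hypotheses. Time-distributed optimization gives input-to-state, asymptotic or exponential stability, also for nonconvex programs, when the optimizer converges at least linearly and the solution map is Lipschitz \cite{Liao,Zanelli,DiGregorio}. Neither property is assumed here. The suboptimal MPC theory of \cite{Scokaert,Pannocchia} works with exactly feasible plans, which penalty iterations do not deliver. Infeasible iterates are handled for linear MPC by constraint tightening in \cite{Rubagotti}. All these results are sufficient conditions. They do not determine the best residual attainable with a given processor.

{\bf The first part of this paper} certifies a plan for the state at which it will actually be applied. A penalty stage is followed by a feasibility stage that keeps refreshing its prediction. Correcting a background solution with a late measurement is the idea of advanced-step MPC \cite{Zavala}. The $N^{-2}$ rate of accelerated penalty methods is known \cite{TranDinh}, and was obtained under an error bound, up to a logarithm, in \cite{Chen}. Linear convergence by restarting is also known \cite{Necoara}. The added ingredient is a threshold test, which makes every correction reduce the distance to the {\em true} admissible set.

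{\bf The second part} derives the closed-loop guarantees and matching lower bounds. Under the convexity, Lipschitz and decrease assumptions stated below, and for small $\tau_c,E^0,E^1$ and initial plan error, the contributions are as follows.

1) An explicit updating rule, with no solvability hypothesis, attains $\bar q_{min}=O(E^0+E^1+\tau_c^r)$. The exponent $r\in\{1,2,\infty\}$ records which decrease property is available; $r=1$ corresponds to the one in \cite{Alamir}.

2) Constraints hold at the true state, at each update, within $O(E^0+E^1\tau_c)$ plus an exponentially small term. A margin of this size enforces state-dependent hard constraints at those instants.

3) The order $E^0+E^1+\tau_c^r$ of the average residual is optimal for each $r$ among deterministic first-order controllers in unrestricted dimension, whatever their updating rule and memory. The order $E^0+E^1\tau_c$ of the violation is unavoidable with a latency of one iteration.

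Table~\ref{tab} compares the orders. Its second row inserts the faster static solver of \cite{Chen} into Alamir's result, and shows that this substitution does not give the present bounds. The comparison concerns orders only; the constants below are computable but not optimized.

\begin{table}[h]
\centering
\caption{Certified orders. Logarithms are omitted in the first two rows (Remark~\ref{rem:old}), and the exponentially small violation term in the others.}\label{tab}
\begin{tabular}{lll}
\hline
&Residual $\bar q_{min}$&Violation at updates\\ \hline
\cite{Alamir}&$\sqrt{E^0}+E^1+(E^1\tau_c)^{1/4}+\sqrt{\tau_c}$&$E^0+(E^1\tau_c)^{1/2}+\tau_c$\\
\cite{Alamir} with \cite{Chen}&$\sqrt{E^0}+E^1+(E^1\tau_c)^{1/3}+\tau_c$&$E^0+(E^1\tau_c)^{2/3}+\tau_c^2$\\
Theorem~\ref{main}, $r=1$&$E^0+E^1+\tau_c$&$E^0+E^1\tau_c$\\
Theorem~\ref{main}, $r=2$&$E^0+E^1+\tau_c^2$&$E^0+E^1\tau_c$\\
Theorem~\ref{main}, $r=\infty$&$E^0+E^1$&$E^0+E^1\tau_c$\\ \hline
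\end{tabular}
\end{table}

Section~\ref{sec:pb} states the problem and Section~\ref{sec:ass} the assumptions on it. Section~\ref{sec:alg} describes and certifies the algorithm. Section~\ref{sec:mpc} contains the main theorem, the lower bounds and the linear case. Proofs are collected in the Appendix.

\section{Problem Statement}\label{sec:pb}
The setting follows \cite{Alamir}. At state $x$, a plan $p\in\mathbb R^{n_p}$ has cost $f_0(p,x)$ and is subject to soft and hard constraints $c_i(p,x)\le0$, indexed by $I_s$ and $I_h$. Given a tolerance $\varepsilon_\psi>0$, put
\[
\psi(p,x):=\sum_{i\in I_s}[c_i(p,x)]_+^2+\sum_{i\in I_h}[c_i(p,x)+\varepsilon_\psi]_+^2 .
\]
If $\psi\le\varepsilon_\psi^2$, the hard constraints hold and the soft ones hold within $\varepsilon_\psi$. The reference problem, margins included, is
\begin{equation}\label{problem}
V(x):=\inf_{p\in\mathcal A(x)}f_0(p,x),\qquad \mathcal A(x):=\{p:\psi(p,x)=0\}.
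\end{equation}
Elements of $\mathcal A(x)$ are called admissible. No projection onto this set is available to the controller.

A plan defines an input $\mathcal U(s,p)$ for $s\in[0,T]$. The corresponding trajectory of the model $\dot x=F(x,u)$ from $x$ is $\bar x(s,p,x)$. The state may include set-points, and $q(x)\ge0$ measures departure from the target. The aim is to make $q$ and $\psi$ small along the true closed loop.

\section{Assumptions and Preliminary Results}\label{sec:ass}
\subsection{Definitions and notation}
The minimizer in (\ref{problem}) is $\po(x)$, and $d(p,x)$ is the Euclidean distance from $p$ to $\mathcal A(x)$. A prime on a function denotes its gradient in $p$. Pairs carry the norm $\|p\|+\|x\|$. Fix levels $0<\phi_0<\phi$ and a radius $\varrho>0$, and define
\[
\X_\phi:=\{x:V(x)\le\phi\},\qquad \X:=\X_\phi+\{v:\|v\|\le\varrho\}.
\]

\subsection{Working assumptions}
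\begin{assumption}\label{a:conv}
For each $x\in\X$, the function $f_0(\cdot,x)$ is nonnegative and $\mu_0$-strongly convex with $L_0$-Lipschitz gradient. The function $\psi(\cdot,x)$ is convex with $L_\psi$-Lipschitz gradient. The set $\mathcal A(x)$ is nonempty, $\|\po(x)\|\le R$, and
\[
\psi(p,x)\ge\beta\,d(p,x)^2\quad\text{for all }p,
\]
where $\mu_0,\beta>0$.
\end{assumption}

These are Assumptions III.1--III.4 of \cite{Alamir}, taken uniformly on $\X$, with a bound on the optimal plans. Increasing $L_\psi$ if needed, suppose $L_\psi\ge\beta$. Let $\mathbb P:=\{p:\|p\|\le3R+1\}$.

\begin{assumption}\label{a:lip}
For some $K\ge1$, the maps $f_0$, $\sqrt\psi$ and $\bar x(s,\cdot,\cdot)$, $s\in[0,T]$, are $K$-Lipschitz on $\mathbb P\times\X$, and $q$ is $K$-Lipschitz on $\X$.
\end{assumption}

This is more than \cite[Assumption V.4]{Alamir}, which concerns $f_0$ and $\psi$ only. The condition on $\sqrt\psi$ holds whenever the vector of constraints is Lipschitz.

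The numbers $\mu_0,L_0,L_\psi,\beta,R,K,T,\varrho,\phi_0,\phi$ are called the {\em data}. The letter $C$ denotes a positive constant depending only on the data, which may change between occurrences. In particular it is otherwise independent of the dimensions and of $\tau_c,E^0,E^1$. Put
\[
H:=K/\sqrt\beta,\qquad \Phi(p,x):=f_0(p,x)+11K\sqrt{\psi(p,x)/\beta}.
\]

\subsection{Preliminary results}
Assumptions \ref{a:conv} and \ref{a:lip} are in force from now on.

\begin{lemma}\label{l:geo}
Let $x,\tilde x\in\X$ and $G(x):=\|f_0'(\po(x),x)\|$. Then $G(x)\le\min\{K,\sqrt{2L_0V(x)}\}$ and, for all $p$,
\begin{align}
f_0(p,x)&\ge V(x)+\tfrac{\mu_0}2\|p-\po(x)\|^2-G(x)d(p,x),\label{growth}\\
\psi(p,x)&\le\tfrac{L_\psi}2d(p,x)^2.\label{psiup}
\end{align}
Moreover, $V$ is $K(1+H)$-Lipschitz on $\X$, and
\begin{equation}\label{haus}
|d(p,x)-d(p,\tilde x)|\le H\|x-\tilde x\|\quad\text{if }\|p\|\le R+1.
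\end{equation}
\end{lemma}
{\sc Proof}. See Appendix \ref{p:geo}.

By (\ref{growth}) and the error bound, $\Phi$ is an exact penalty function:
\begin{equation}\label{exact}
\Phi(p,x)-V(x)\ge\tfrac{\mu_0}2\|p-\po(x)\|^2+10K\,d(p,x).
\end{equation}

\section{The Algorithm}\label{sec:alg}
\subsection{Recalls on the fast gradient iteration}
Let $f$ be convex with $L$-Lipschitz gradient. Starting from $v_0=p_0$ and $\alpha_0=0$, Nesterov's method \cite{Nesterov} takes the root $\alpha_{i+1}\ge1$ of $\alpha_{i+1}^2-\alpha_{i+1}=\alpha_i^2$ and sets
\[
w_i=p_i+\frac{v_i-p_i}{\alpha_{i+1}},\qquad p_{i+1}=w_i-\frac{f'(w_i)}L,\qquad v_{i+1}=v_i-\alpha_{i+1}\frac{f'(w_i)}L .
\]
Write $p_n=\FG(f,L,p_0,n)$. The classical estimate is needed with an arbitrary comparison point.

\begin{lemma}\label{l:fg}
For every $w$ and $n\ge1$, $f(p_n)-f(w)\le2L\|p_0-w\|^2/n^2$. If $w$ minimizes $f$, then also $\|p_n-w\|\le\|p_0-w\|$.
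\end{lemma}
{\sc Proof}. See Appendix \ref{p:fg}.

\subsection{The proposed algorithm}
A run lasts $\tau=N\tau_c$ and ends at a deadline, at which the true state is $x^+$.

\begin{assumption}\label{a:time}
The state can be measured at any time. A prediction made from that measurement over a duration $s$, under the plan being applied, has error at most $E^0+E^1s$. Each of the following takes at most $\tau_c$: one fast gradient iteration, one evaluation of $(f_0,\psi)$, one prediction including the choice of the period, and the formation of one hot start.
\end{assumption}

The error model is that of \cite[Assumption V.2]{Alamir}. Unlike there, it is also used between updates. Define
\begin{gather*}
n_o:=\Bigl\lceil\sqrt{40L_0L_\psi/(\mu_0\beta)}\Bigr\rceil,\qquad J:=\bigl\lfloor\log_2(N/(4n_o))\bigr\rfloor,\qquad \rho_j:=4^jL_0/\beta,\\
n_f:=\Bigl\lceil\sqrt{8L_\psi/\beta}\Bigr\rceil,\qquad \tau_b:=(n_f+2)\tau_c,\qquad B:=\lfloor\tau/(2\tau_b)\rfloor,\qquad \eta_m:=E^0+E^1m\tau_b .
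\end{gather*}
The number $N$ is always taken large enough that $J,B\ge1$.

\begin{algorithm}[h]
\caption{One run}\label{alg}
\begin{algorithmic}[1]
\State At the start, obtain a prediction $y$ of $x^+$. Set $z_0=0$.
\For{$j=1,\dots,J$}
\State $z_j\gets\FG\bigl(f_0(\cdot,y)+\rho_j\psi(\cdot,y),\,L_0+\rho_jL_\psi,\,z_{j-1},\,2^jn_o\bigr)$
\EndFor
\State $z\gets z_J$. If a hot start $z_h$ is given and $\Phi(z_h,y)\le\Phi(z_J,y)$, set $z\gets z_h$.
\State $p\gets z$
\For{$m=B,B-1,\dots,1$}
\State At time $m\tau_b$ before the deadline, obtain a new prediction $y_m$ of $x^+$.
\State If $\psi(p,y_m)>25L_\psi H^2\eta_m^2$, set $p\gets\FG(\psi(\cdot,y_m),L_\psi,p,n_f)$.
\EndFor
\State Return $p^+=p$.
\end{algorithmic}
\end{algorithm}

Steps 1--6 use at most $(2^{J+1}-2)n_o+4\le N/2$ operations, and each pass through the second loop takes at most $\tau_b$. The deadline is therefore met. The next two lemmas describe the two loops.

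\begin{lemma}\label{l:pen}
Let $y\in\X$ and $A(y):=\frac{\mu_0}2\|\po(y)\|^2+G(y)^2/L_0$. Then
\[
\tfrac{\mu_0}2\|z_J-\po(y)\|^2\le\frac{A(y)}{4^J},\qquad
\frac{\psi(z_J,y)}\beta\le\frac{2A(y)}{L_0\,16^J},\qquad
f_0(z_J,y)-V(y)\le\frac{A(y)}{4^J}.
\]
\end{lemma}
{\sc Proof}. See Appendix \ref{p:pen}.

\begin{lemma}\label{l:rest}
{\bf If} $x^+$ and all $y_m$ lie in $\X$ and $\|z\|+10d(z,x^+)\le R+1$, {\bf then} $\|p^+-z\|\le10d(z,x^+)$ and
\[
d(p^+,x^+)\le(3/4)^Bd(z,x^+)+H\bigl(1+5\sqrt{L_\psi/\beta}\bigr)(E^0+2E^1\tau_b).
\]
\end{lemma}
{\sc Proof}. See Appendix \ref{p:rest}.

The displacement bound does not grow with $B$, although all $B$ predictions may be wrong. This is the purpose of the test in step 9.

\begin{propos}\label{cert}
There are $N_0,e_0>0$, depending only on the data, with the following property. {\bf If} Assumption \ref{a:time} holds, $y\in\X_\phi$, $N\ge N_0$ and $e:=E^0+E^1\tau\le e_0$, {\bf then}
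\begin{align}
\|p^+-\po(y)\|&\le C(N^{-1}+e),\label{c1}\\
|f_0(p^+,x^+)-V(x^+)|+d(p^+,x^+)&\le C(N^{-2}+e),\label{c2}\\
\sqrt{\psi(p^+,x^+)}&\le C\bigl(E^0+E^1\tau_c+\exp(-N/C)\bigr).\label{c3}
\end{align}
\end{propos}
{\sc Proof}. See Appendix \ref{p:cert}.

Below, $N_0$ is increased and $e_0$ decreased finitely many times, always in terms of the data alone.

\section{Application to Real-Time MPC}\label{sec:mpc}
\subsection{Definitions and working assumptions}
The plan $p_k$ is applied on $[t_k,t_{k+1})$, where $t_{k+1}=t_k+\tau_k$, while Algorithm \ref{alg} computes $p_{k+1}$. Write $x_k=x(t_k)$. The prediction made at $t_k$ is $\bar x(\cdot,p_k,x_k)$. Let
\[
\Delta(s,p,x):=\int_0^sq(\bar x(v,p,x))\,dv .
\]
Only nearly optimal plans will occur. Accordingly, with $\nu:=\min\{1,\varrho/(2K)\}$, define
\[
\mathcal N:=\bigl\{(p,x):\ \|p-\po(y)\|+\|x-y\|\le\nu\ \text{ for some }y\in\X_\phi\bigr\}.
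\]

\begin{assumption}\label{a:dec}
One of the following properties (D$_r$), $r\in\{1,2,\infty\}$, holds for all $s\in[0,T]$. In each, $\bar x$ stands for $\bar x(s,p,x)$.

(D$_1$) For $x\in\X_\phi$ and $p=\po(x)$,
\begin{equation}\label{decrease}
V(\bar x)+\Delta(s,p,x)\le f_0(p,x).
\end{equation}

(D$_2$) Inequality (\ref{decrease}) holds for all $(p,x)\in\mathcal N$ with $p\in\mathcal A(x)$.

(D$_\infty$) The controller has $K$-Lipschitz maps $S_s:\mathcal N\to\mathbb P$ such that, for the pairs in (D$_2$),
\[
S_s(p,x)\in\mathcal A(\bar x),\qquad f_0(S_s(p,x),\bar x)+\Delta(s,p,x)\le f_0(p,x).
\]
\end{assumption}

Clearly (D$_\infty$) implies (D$_2$), which implies (D$_1$). Property (D$_1$) follows from \cite[Assumption V.5]{Alamir} when the stage cost is at least $q$. The other two express the shifted-plan argument of \cite{Mayne,Scokaert}: for (D$_2$) it is enough that the shifted plan exists, while for (D$_\infty$) the controller can form it. When $r=\infty$, the algorithm uses $z_h=S_{\tau_k}(p_k,x_k)$. Otherwise a hot start is optional. By convention $a^\infty=0$ for $0\le a<1$.

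\subsection{Certified MPC with a state-dependent period}
The applied plans need not be admissible, so the decrease properties do not apply to them directly. The analysis uses the function
\[
U(p,x):=\sup_{0\le s\le T}
\begin{cases}
\Delta(s,p,x)+V(\bar x(s,p,x)),&r=1,2,\\
\Delta(s,p,x)+\Phi(S_s(p,x),\bar x(s,p,x)),&r=\infty,
\end{cases}
\]
which the controller never evaluates. Write $U_k=U(p_k,x_k)$ and $\Delta_k(s)=\Delta(s,p_k,x_k)$. Call update $k$ {\em certified} if $(p_k,x_k)\in\mathcal N$ and $U_k\le\phi$.

\begin{lemma}\label{l:step}
Let Assumptions \ref{a:time} and \ref{a:dec} hold. There is $C_1>0$, depending only on the data, with the following property. {\bf If} update $k$ is certified, $E^0+E^1T\le e_0$ and $N_0\tau_c\le\tau_k\le T$, {\bf then} $(p_{k+1},x_{k+1})\in\mathcal N$ and
\begin{align}
U_{k+1}&\le U_k-\Delta_k(\tau_k)+\Lambda(\tau_k),\qquad \Lambda(\tau):=C_1\bigl[E^0+E^1\tau+(\tau_c/\tau)^r\bigr],\label{step1}\\
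U_{k+1}&\le V(x_{k+1})+C\bigl[E^0+E^1\tau_k+(\tau_c/\tau_k)^{\min\{r,2\}}\bigr].\label{step2}
\end{align}
\end{lemma}
{\sc Proof}. See Appendix \ref{p:step}.

Inequality (\ref{step1}) suggests a self-triggered rule, in the sense of \cite{Heemels}. Fix $N_{min}\ge N_0$ and set
\begin{equation}\label{rule1}
\tau_k:=\min\bigl\{\tau\in[N_{min}\tau_c,T]:\ \Delta_k(\tau)\ge2\Lambda(\tau)\bigr\}
\end{equation}
if this set is nonempty. Such a period is called a {\em descent}. Otherwise the period is called a {\em landing}, and
\begin{equation}\label{rule2}
\tau_k\in\operatorname*{arg\,min}_{T/2\le\tau\le T}q(\bar x(\tau,p_k,x_k)).
\end{equation}
Finally, define
\[
\omega:=E^0+E^1+(\tau_c/T)^r,\qquad \bar q_{min}:=4\Lambda(T)/T+K(E^0+E^1T),
\]
and $\X_{min}:=\{x\in\X:q(x)\le\bar q_{min}\}$. The main result can now be stated.

\begin{theorem}\label{main}
{\bf If} Assumptions \ref{a:conv}, \ref{a:lip}, \ref{a:time} and \ref{a:dec} hold, and
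\[
E^0+E^1T\le e_0,\qquad N_0\le N_{min}\le\frac T{2\tau_c},\qquad V(x_0)\le\phi_0,\qquad\|p_0-\po(x_0)\|\le e_0,
\]
{\bf then} $\bar q_{min}\le C\omega$, and the scheme (\ref{rule1})--(\ref{rule2}) has the following properties.
\begin{enumerate}
\item If $\omega>0$, a landing ends at some $t_k\le t_0+T+C/\omega$. At that instant $x_k\in\X_{min}$, and all earlier updates are certified. If $\omega=0$, all updates are certified and $\int_{t_0}^\infty q(x(t))\,dt\le2\phi$.
\item Suppose also that $\phi_1:=\sup_{\X_{min}}V+C(\omega+\tau_c^2)\le\phi$. Then all updates are certified, $V(x(t))\le\phi_1$ after the first landing, and
\begin{equation}\label{avg}
\int_{t_0}^tq(x(s))\,ds\le2\phi+C\omega\,(t-t_0+T)\qquad(t\ge t_0).
\end{equation}
\item After every certified update $k$,
\begin{equation}\label{viol}
\sqrt{\psi(p_{k+1},x_{k+1})}\le C\bigl(E^0+E^1\tau_c+\exp(-N_{min}/C)\bigr).
\end{equation}
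If the right side is at most $\varepsilon_\psi$, the pair $(p_{k+1},x_{k+1})$ satisfies every hard constraint, state-dependent or not, and every soft constraint within $\varepsilon_\psi$.
\end{enumerate}
\end{theorem}
{\sc Proof}. See Appendix \ref{p:main}.

The rule updates quickly far from the target. For example, let $r<\infty$ and $E^0=0$, and suppose $q\ge\bar q>4C_1E^1$ along the prediction. Then (\ref{rule1}) gives $\tau_k\le\max\{N_{min}\tau_c,(4C_1\tau_c^r/\bar q)^{1/(r+1)}\}$.

As in \cite{Alamir}, the constraint statement concerns the updating instants. Between them the state stays within $E^0+E^1\tau_k$ of the planned trajectory.

\begin{remark}\label{rem:old}
The solvability condition of \cite[Prop.~V.2]{Alamir} implies, with the constants $K^0,D$ of that paper,
\[
K^0(E^0+E^1\tau)+\varepsilon_0\le\min\{\bar q_{min}\tau,\ \bar q_{min}^2/(2D)\}.
\]
Here $\varepsilon_0$ is the cost precision and $\tau=\tau_cN$, which cannot exceed $T$. The violation bound there has order $\varepsilon_\psi+E^0+E^1\tau$. Up to logarithms, $N$ has order $\varepsilon^{-1}$ in \cite{Alamir} and $\varepsilon^{-1/2}$ in \cite[Thm.~3.8]{Chen}, where $\varepsilon=\min\{\varepsilon_0,\varepsilon_\psi\}$. Minimizing over the precisions shows that these certificates cannot be of smaller order than the first two rows of Table~\ref{tab}.
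\end{remark}

\subsection{Optimality of the bounds}
\begin{definition}
A {\em first-order controller} is a deterministic causal rule that knows the data, the dimensions, $q,\tau_c,E^0,E^1$, and observes the state. It learns about the problem through queries at arbitrary pairs $(p,x)$. A query returns $f_0,f_0',\psi,\psi'$ and $\bar x(\cdot,p,x)$, as well as the hot starts if $r=\infty$. By time $t\ge0$ the controller has made at most $M_0+t/\tau_c$ queries and issued at most $1+t/\tau_c$ plans. The off-line budget $M_0$ is arbitrary but independent of the dimension.
\end{definition}

Such a controller may keep all past information and may work ahead on future states.

\begin{propos}\label{lower}
Let $r\in\{1,2,\infty\}$, $0<\tau_c\le1$ and $E^0,E^1\ge0$. For every first-order controller and every integer $m\ge2+M_0\tau_c$, there is an instance satisfying the four assumptions, with (D$_r$), on which $q(x(0))=0$ and
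\[
\frac1{m+2}\int_0^{m+2}q(x(t))\,dt\ \ge\ \frac{E^0+E^1}4+\frac1{16}\Bigl(\frac{\tau_c}{250}\Bigr)^r .
\]
Its data are absolute constants, with $T=1$, $\phi_0=5$, $\phi=6$. Problem (\ref{problem}) is a quadratic program, $V=q+4$, and $\|\po\|\le\tau_c$.
\end{propos}
{\sc Proof}. See Appendix \ref{p:lower}.

For small $\tau_c,E^0,E^1$, these instances satisfy the conditions of Theorem \ref{main}, item 2, with $p_0=0$. Hence the coefficient $\omega$ in (\ref{avg}) has the best possible order for each $r$.

The proof uses the hidden-direction method of \cite{Nemirovski} and a chain of constraints in the spirit of \cite{Nesterov,Ouyang}. The plant presents a new chain in each unit of time, which prevents the work from being amortized. The dimension grows with $m/\tau_c$. The result does not cover solvers that factorize the constraint matrix, and it does not exclude occasional visits to smaller level sets of $q$.

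\begin{propos}\label{lowerv}
Suppose that a deterministic controller bases its decision to update at $t$, and the plan it then issues, on measurements up to $t-\tau_c$. There is a scalar instance satisfying the four assumptions, with (D$_\infty$), on which $\sqrt\psi\ge E^0+E^1\tau_c$ at some update.
\end{propos}
{\sc Proof}. Take the model $\dot x=0$, with $q=0$, $f_0=p^2/2$, soft constraints $\pm(p-x)\le0$ and $S_s(p,x)=p$. Let $t^*>\tau_c$ be an updating instant for $x\equiv0$. On $(t^*-\tau_c,t^*]$, replace $x$ by $\pm(E^0+E^1(t-t^*+\tau_c))$, and keep it constant afterwards. Both signals obey the prediction bound and produce the same plan $p$ at $t^*$. For one of them, $|p-x(t^*)|\ge E^0+E^1\tau_c$. \hfill$\Box$

\subsection{Case of linear MPC}
In linear MPC the cost vanishes at the target, and the solver error shrinks with it. The term in $\tau_c$ then disappears even under (D$_1$). Let $Px$ be the tracking error, with $P$ a matrix, and suppose
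\begin{equation}\label{lin}
f_0=\tfrac12\|(p,Px)\|_W^2,\qquad q=\|Px\|_Q^2,\qquad P\bar x(s,p,x)=\Theta(s)\begin{pmatrix}p\\Px\end{pmatrix},
\end{equation}
where $W,Q$ are positive definite and $\Theta$ is continuous. The constraints need not be polyhedral.

\begin{propos}\label{linear}
Assume the hypotheses of Theorem \ref{main} with $r=1$, the structure (\ref{lin}), and $V\le c\,q$ on $\X_\phi$ for some $c$. Use a fixed period $\tau\in(0,T]$ and no hot start. There are $C_2$ and $\alpha<1$ such that, for all sufficiently small $\tau_c,E^0,E^1$,
\[
\|Px_k\|\le C_2\bigl[\alpha^k(\|Px_0\|+\|p_0\|)+E^0+E^1\tau\bigr]\qquad(k\ge0),
\]
and (\ref{c3}) holds at every update $k\ge1$.
\end{propos}
{\sc Proof}. See Appendix \ref{p:linear}.

\section{Conclusion}
Refreshing the prediction during a thresholded feasibility stage makes the effect of prediction error on constraint violation at the updates independent of the period. With the proposed updating rule, and under the stated convexity, regularity and smallness assumptions, the residual has order $E^0+E^1+\tau_c^r$. For long-run averages this order is the best dimension-free guarantee available to deterministic first-order controllers. The processor speed needed for a prescribed residual thus depends on which of the three decrease properties the MPC formulation provides. The best dependence on the condition numbers is not determined here.

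\appendices
\section{Proof of Lemma \ref{l:geo}}\label{p:geo}
Since $\po(x)$ is interior to $\mathbb P$, we have $G\le K$. A gradient step of size $1/L_0$ from $\po(x)$ has cost at most $V-G^2/(2L_0)$. This cost is nonnegative, so $G^2\le2L_0V$.

Let $\pi$ be the projection of $p$ onto $\mathcal A(x)$. Optimality gives $\langle f_0'(\po,x),\pi-\po\rangle\ge0$, hence $\langle f_0'(\po,x),p-\po\rangle\ge-G\,d(p,x)$. Strong convexity now gives (\ref{growth}). Both $\psi$ and $\psi'$ vanish at $\pi$, which gives (\ref{psiup}).

If $\|p\|\le R+1$, then $\|\pi\|\le\|\po\|+\|p-\po\|\le3R+1$. Therefore
\[
d(\pi,\tilde x)\le\sqrt{\psi(\pi,\tilde x)/\beta}\le H\|x-\tilde x\|,
\]
and (\ref{haus}) follows by symmetry. In particular, the projection of $\po(x)$ onto $\mathcal A(\tilde x)$ lies in $\mathbb P$, within $H\|x-\tilde x\|$ of $\po(x)$. Evaluating $f_0(\cdot,\tilde x)$ there gives $V(\tilde x)\le V(x)+K(1+H)\|x-\tilde x\|$. \hfill$\Box$

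\section{Proof of Lemma \ref{l:fg}}\label{p:fg}
This is the argument of \cite{Beck}. Smoothness and convexity give, for every $\zeta$,
\[
f(p_{i+1})\le f(\zeta)+\tfrac L2\bigl(\|w_i-\zeta\|^2-\|p_{i+1}-\zeta\|^2\bigr).
\]
Take $\zeta=p_i+(w-p_i)/\alpha_{i+1}$. The two differences equal $(v_i-w)/\alpha_{i+1}$ and $(v_{i+1}-w)/\alpha_{i+1}$. Bounding $f(\zeta)$ by convexity shows that
\[
\alpha_i^2\bigl(f(p_i)-f(w)\bigr)+\tfrac L2\|v_i-w\|^2
\]
is nonincreasing. Since $\alpha_n\ge n/2$, the first claim follows. If $w$ is a minimizer, then $\|v_i-w\|\le\|p_0-w\|$ for all $i$. The second claim follows because $p_n$ is a convex combination of the $v_i$. \hfill$\Box$

\section{Proof of Lemma \ref{l:pen}}\label{p:pen}
Omit the argument $y$. Put $b_0=\frac{\mu_0}2\|\po\|^2$ and, for $j\ge1$,
\[
b_j=4^j\Bigl[\tfrac{\mu_0}2\|z_j-\po\|^2+\tfrac{\rho_j}2\psi(z_j)\Bigr].
\]
We have $L_0+\rho_jL_\psi\le\frac54\,4^jL_0L_\psi/\beta$. Lemma \ref{l:fg} with $w=\po$ therefore gives
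\begin{equation}\label{stage}
f_0(z_j)+\rho_j\psi(z_j)-V\le\tfrac{\mu_0}{16}\|z_{j-1}-\po\|^2\le\tfrac12\,4^{-j}b_{j-1}.
\end{equation}
By Young's inequality, $Gd\le G\sqrt{\psi/\beta}\le\frac{\rho_j}2\psi+4^{-j}G^2/(2L_0)$. Together with (\ref{growth}), this bounds the left side of (\ref{stage}) below by $4^{-j}(b_j-G^2/(2L_0))$. Hence $b_j\le\frac12b_{j-1}+G^2/(2L_0)$, and $b_j\le A$ by induction. The first two claims follow from $b_J\le A$, and the third from (\ref{stage}). \hfill$\Box$

\section{Proof of Lemma \ref{l:rest}}\label{p:rest}
Write $\delta(p)=d(p,x^+)$. We show that the second loop preserves
\begin{equation}\label{inv}
\|p-z\|\le10\bigl(\delta(z)-\delta(p)\bigr).
\end{equation}
This holds initially. Consider pass $m$ and put $\hat d=d(p,y_m)$. By (\ref{inv}), $\|p\|\le R+1$, so (\ref{haus}) gives $|\hat d-\delta(p)|\le H\eta_m$.

If no correction is made, the error bound gives $\hat d\le5\sqrt{L_\psi/\beta}\,H\eta_m$. Thus $\delta(p)\le H_1\eta_m$, where $H_1=H(1+5\sqrt{L_\psi/\beta})$.

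If a correction is made, (\ref{psiup}) gives $\hat d>7H\eta_m$, so $\delta(p)\ge\frac67\hat d$. Call the corrected point $\tilde p$. Apply Lemma \ref{l:fg} with $w$ the projection of $p$ onto $\mathcal A(y_m)$. It yields
\[
\beta\,d(\tilde p,y_m)^2\le2L_\psi\hat d^2/n_f^2\le\beta\hat d^2/4,\qquad\|\tilde p-p\|\le2\hat d\le\tfrac73\delta(p).
\]
In particular $\|\tilde p-z\|\le10\delta(z)$, so (\ref{haus}) also applies at $\tilde p$. Consequently
\[
\delta(\tilde p)\le\bigl(\tfrac12+\tfrac17\bigr)\hat d\le\tfrac34\delta(p).
\]
It follows that $\|\tilde p-p\|\le10(\delta(p)-\delta(\tilde p))$, which preserves (\ref{inv}) and proves the displacement bound.

In either case, pass $m$ replaces $\delta$ by at most $\max\{\frac34\delta,H_1\eta_m\}$. Therefore
\[
\delta(p^+)\le\max\Bigl\{(3/4)^B\delta(z),\ H_1\max_{m\ge1}(3/4)^{m-1}\eta_m\Bigr\}.
\]
The inequality $m(3/4)^{m-1}<2$ completes the proof. \hfill$\Box$

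\section{Proof of Proposition \ref{cert}}\label{p:cert}
Take $e_0\le\varrho/2$. The points $x^+$ and $y_m$ are within $2e$ of $y$, so they lie in $\X$. Put $\delta=d(z,y)$. Since $2^{-J}<8n_o/N$ and $A(y)\le C$, Lemma \ref{l:pen}, step 5 and (\ref{exact}) give
\begin{equation}\label{zgood}
\tfrac{\mu_0}2\|z-\po(y)\|^2+10K\delta\le\Phi(z,y)-V(y)\le CN^{-2}.
\end{equation}
For large $N_0$ and small $e_0$, this implies $\|z\|\le R+\frac12$ and $d(z,x^+)\le\delta+He\le\frac1{20}$. Lemma \ref{l:rest} therefore applies. With (\ref{psiup}) and $B\ge N/(2n_f+4)-1$, it gives (\ref{c3}). Since $2\tau_b\le\tau$, it also gives
\begin{equation}\label{move}
\|p^+-z\|\le10\delta+Ce,\qquad d(p^+,x^+)\le(3/4)^B\delta+Ce .
\end{equation}
These inequalities and (\ref{zgood}) prove (\ref{c1}) and the distance bound in (\ref{c2}). Next,
\begin{equation}\label{spare}
f_0(p^+,x^+)\le f_0(z,y)+10K\delta+Ce\le\Phi(z,y)-K\delta+Ce .
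\end{equation}
By (\ref{zgood}) and the Lipschitz continuity of $V$, the right side is at most $V(x^+)+C(N^{-2}+e)$. Finally, (\ref{growth}) gives $f_0(p^+,x^+)\ge V(x^+)-Kd(p^+,x^+)$. This proves (\ref{c2}). \hfill$\Box$

\section{Proof of Lemma \ref{l:step}}\label{p:step}
\underline{Properties of $U$.} By (D$_1$), an optimal trajectory starting in $\X_\phi$ stays there. For $(p,x)\in\mathcal N$, each $\bar x(s,p,x)$ is therefore within $K\nu\le\varrho/2$ of a point of $\X_\phi$. The predicted trajectory thus lies in $\X$, and so does the true one over the period. The functions under the supremum defining $U$ are then uniformly Lipschitz. Hence $U$ is $K_U$-Lipschitz on $\mathcal N$, with $K_U$ depending only on the data. Assumption \ref{a:dec} and $\Phi\ge V$ give
\begin{align}
U(p,x)&\ge\Delta(s,p,x)+V(\bar x(s,p,x))\ge0&&\text{on }\mathcal N,\label{U1}\\
U(\po(x),x)&\le V(x)&&\text{for }x\in\X_\phi,\label{U2}\\
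U(p,x)&\le f_0(p,x)&&\text{for admissible pairs in $\mathcal N$, if }r\ge2.\label{U3}
\end{align}

\underline{The next pair.} Put $y=\bar x(\tau_k,p_k,x_k)$ and $(p^+,x^+)=(p_{k+1},x_{k+1})$. By (\ref{U1}),
\begin{equation}\label{Vy}
V(y)\le U_k-\Delta_k(\tau_k)\le\phi ,
\end{equation}
so Proposition \ref{cert} applies. Let $\pi$ be the projection of $p^+$ onto $\mathcal A(x^+)$. By (\ref{c1}) and (\ref{c2}), both $(p^+,x^+)$ and $(\pi,x^+)$ are within $C(N^{-1}+e)$ of $(\po(y),y)$. They belong to $\mathcal N$ for suitable $N_0$ and $e_0$.

\underline{Case $r=1$.} By (\ref{U2}) and Lipschitz continuity, $U_{k+1}\le V(y)+C(N^{-1}+e)$.

\underline{Cases $r\ge2$.} Apply (\ref{U3}) at $(\pi,x^+)$, and then (\ref{move}) and (\ref{spare}):
\begin{align*}
U_{k+1}&\le f_0(p^+,x^+)+(K+K_U)\,d(p^+,x^+)\\
&\le\Phi(z,y)+\bigl[(K+K_U)(3/4)^B-K\bigr]\delta+Ce .
\end{align*}
The bracket is nonpositive for large $N_0$. With (\ref{zgood}), this gives
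\begin{equation}\label{UPhi}
U_{k+1}\le\Phi(z,y)+Ce\le V(y)+C(N^{-2}+e).
\end{equation}

Since $V(y)\le V(x^+)+Ce$, inequality (\ref{step2}) holds in all cases. For $r=1,2$, inequality (\ref{step1}) follows from (\ref{Vy}). For $r=\infty$, step 5 and the definition of $U$ give
\[
\Phi(z,y)\le\Phi(S_{\tau_k}(p_k,x_k),y)\le U_k-\Delta_k(\tau_k).
\]
The first inequality in (\ref{UPhi}) then gives (\ref{step1}). \hfill$\Box$

\section{Proof of Theorem \ref{main}}\label{p:main}
The definitions give $\bar q_{min}\le C\omega$ and
\begin{equation}\label{Lam}
\Lambda(\tau)\ge\omega\tau/C\quad(N_0\tau_c\le\tau\le T),\qquad\Lambda(\tau)\le C\omega\tau\quad(T/2\le\tau\le T).
\end{equation}
Take $e_0\le\min\{\nu,(\phi-\phi_0)/K_U\}$. By (\ref{U2}), update $0$ is certified. Consider any certified update $k$.

If the period is a descent, (\ref{step1}) gives
\begin{equation}\label{desc}
U_{k+1}\le U_k-\tfrac12\Delta_k(\tau_k)\le U_k-\Lambda(\tau_k),
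\end{equation}
so update $k+1$ is certified. If it is a landing, then $\Delta_k(T)<2\Lambda(T)$. Bounding the minimum in (\ref{rule2}) by the mean gives
\[
q(x_{k+1})\le\tfrac2T\Delta_k(T)+K(E^0+E^1T)\le\bar q_{min}.
\]

\underline{Item 1.} Let $\omega>0$. By (\ref{Lam}), (\ref{desc}) and $U\ge0$, the initial descents have total duration at most $C\phi/\omega$. Each lasts at least $N_{min}\tau_c$. A landing therefore follows, and it lasts at most $T$. If $\omega=0$, then $\Lambda=0$, every period is a descent, and predictions are exact. Summing (\ref{desc}) gives the integral bound.

\underline{Item 2.} After a landing, (\ref{step2}) and $\tau_k\ge T/2$ give
\[
U_{k+1}\le\sup_{\X_{min}}V+C(\omega+\tau_c^2).
\]
Descents preserve this bound. Within any period following a certified update, (\ref{U1}) gives $V(x(t))\le U_k+C\omega$. Choose the constant in $\phi_1$ to cover both terms. By induction all updates are certified, and $V(x(t))\le\phi_1$ after the first landing.

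By (\ref{step1}), (\ref{Lam}) and (\ref{desc}), both types of period satisfy
\[
\tfrac12\Delta_k(\tau_k)\le U_k-U_{k+1}+C\omega\tau_k .
\]
Moreover, $\int_{t_k}^{t_{k+1}}q(x(t))\,dt\le\Delta_k(\tau_k)+K(E^0+E^1T)\tau_k$. Summing through the period that contains $t$ proves (\ref{avg}).

\underline{Item 3.} By (\ref{Vy}), inequality (\ref{c3}) applies, with $N\ge N_{min}$. \hfill$\Box$

\section{Proof of Proposition \ref{lower}}\label{p:lower}
First let $r\in\{1,2\}$.

\underline{The quadratic program.} Put $n=2\lceil24/\tau_c\rceil$ and $\gamma=n^{-5/2}$, so that $48/\tau_c\le n\le50/\tau_c$. Up to time $m+2$ there are at most $2m/\tau_c$ queries and $1+2m/\tau_c$ plans. Fix an integer $n_p\ge2nm+4m/\tau_c+1$.

Let $O_1,\dots,O_m:\mathbb R^{2n}\to\mathbb R^{n_p}$ be linear isometries with mutually orthogonal ranges, to be chosen below. Write $O_j^Tp=(w_j,\sigma_j)\in\mathbb R^n\times\mathbb R^n$, and set $w_{j,n+1}=0$. The state is $x=(\theta,\xi)\in\mathbb R^2$. Define
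\[
a_j(\theta)=\min\{1,[3-|\theta-j|]_+\}.
\]
At most six of these numbers are nonzero at any $\theta$. Consider the cost and soft constraints
\begin{gather*}
h(p,\theta)=\tfrac12\|p\|^2+n^{-1/2}\sum_{j,i}a_j\sigma_{j,i},\\
a_j(a_j^2\gamma-w_{j,i}+w_{j,i+1})-\sigma_{j,i}\le0,\qquad-\sigma_{j,i}\le0\qquad(j\le m,\ i\le n).
\end{gather*}
Let $w_i^*=\gamma(n+1-i)$. The minimizer is $\po=\sum_jO_j(a_j^2w^*,0)$. Indeed, all constraints are active there, and stationarity holds with the respective multipliers
\[
\lambda_{j,i}=a_j\sum_{l\le i}w_l^*,\qquad a_jn^{-1/2}-\lambda_{j,i}.
\]
These are nonnegative because $\sum_lw_l^*\le\gamma n^2=n^{-1/2}$. Also $\|\po\|^2\le6/n^2\le\tau_c^2$. The optimal value is $h^*(\theta)=\frac12\|w^*\|^2\sum_ja_j^4\le1$, and $h\ge-3$ everywhere. Set
\[
f_0=|\xi|+4+h(p,\theta)-h^*(\theta)\ge0,\qquad q=|\xi|.
\]
Then $V=q+4$ and $\mu_0=L_0=R=1$. Raising each $\sigma_{j,i}$ by the larger of its two violations gives an admissible plan, so $\beta=1$ is valid. The squared norm of the constraint matrix is at most $6$, so $L_\psi=12$ is valid.

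\underline{The plant.} Take $T=\varrho=1$, $\mathcal U(s,p)=p$, and the model
\[
\dot\theta=1,\qquad\dot\xi=-\xi+g(p,\theta),\qquad g(p,\theta)=\tfrac12\sum_{j=1}^m[1-|\theta-j|]_+\,\|w_j-w^*\|^r .
\]
The true plant starts at $(0,0)$ and has the extra term $E:=E^0+E^1$ in $\dot\xi$. Its prediction error over $s\le1$ is at most $Es\le E^0+E^1s$.

The $a_j$ are $1$-Lipschitz. Almost everywhere, the $\theta$-derivative of the constraint vector has norm at most $3\gamma\sqrt{6n}+2\|p\|$. On $\mathbb P\times\mathbb R$, the functions $h,h^*,g$ have absolute Lipschitz constants, since at most six blocks contribute to their sums at any $\theta$. Thus Assumption \ref{a:lip} holds with an absolute $K$.

If $s\in[0,1]$ and $|\theta+s-j|<1$, then $a_j(\theta)=1$, so $\|w_j-w^*\|\le\|p-\po(x)\|$. The weights in $g$ sum to at most one. Hence $g(p,\theta+s)\le\frac12\|p-\po(x)\|^r$. Integrating $\frac{d}{ds}|\xi|\le-|\xi|+g$ along the model gives
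\[
V(\bar x(s,p,x))+\Delta(s,p,x)\le V(x)+\tfrac12\|p-\po(x)\|^r .
\]
This proves (D$_1$). For $r=2$ and admissible $p$, the right side is at most $f_0(p,x)$ by strong convexity, which proves (D$_2$).

\underline{Information in one query.} For $k\ge0$ let
\[
\mathcal W_k=\{(w,\sigma)\in\mathbb R^{2n}:\ w_i=0\text{ and }\sigma_i=\sigma_n\text{ for all }k<i\le n\}.
\]
These subspaces are nested. Suppose $(w_j,\sigma_j)\in\mathcal W_k$, and let $v_i$ be the positive part of the first constraint with index $(j,i)$, with $v_0=0$. The $v_i$ are equal for $i>k$. The partial derivatives of $\psi$ in this block are
\[
\partial_{w_{j,i}}\psi=2a_j(v_{i-1}-v_i),\qquad\partial_{\sigma_{j,i}}\psi=-2v_i-2[-\sigma_{j,i}]_+ .
\]
The block gradient therefore lies in $\mathcal W_{k+1}$, and in $\mathcal W_k$ if $a_j=0$.

\underline{Choice of the isometries.} Keep a counter $k_j$ for each block, initially $0$, and define $O_j$ only on $\mathcal W_{k_j}$. At a query $(p,x)$, increase $k_j$ by one for every $j$ with $a_j(\theta)\ne0$, and extend $O_j$ accordingly. In each extension, map the new orthonormal basis vectors to unit vectors orthogonal to all previous images, all plans issued so far, and all query vectors $p$, including the current one. At time $m+2$, complete the $O_j$ in the same way. The choice of $n_p$ leaves enough room.

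If a query or plan $p$ appears when the counter is $k_j$, then $O_j^Tp\in\mathcal W_{k_j}$, and later extensions do not change this vector. The function values, the predicted trajectories and the true state are thus already determined. So is $f_0'$, which involves $O_j$ only on $\mathcal W_0$. By the preceding paragraph, $\psi'$ is determined once the extension for that query is made. All answers and measurements therefore agree with the completed instance. Being deterministic, the controller behaves identically on that instance.

\underline{Counting.} The final counters sum to at most $12m/\tau_c\le mn/4$. At least $m/2$ blocks therefore have $k_j\le n/2$ throughout. For such a block, every applied plan has $w_{j,i}=0$ for $i>n/2$, so
\[
\|w_j-w^*\|^2\ge\gamma^2\sum_{l=1}^{n/2}l^2\ge\frac1{24n^2}\ge\frac1{(5n)^2}.
\]
Since $\theta(t)=t$ and each weight in $g$ has integral one, $\int_0^{m+1}g\,dt\ge\frac m4(5n)^{-r}$. Solving the equation for $\xi$ gives
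\[
\int_0^{m+2}q\,dt\ge\frac12\int_0^{m+1}(g+E)\,dt\ge\frac m2E+\frac m8(5n)^{-r}.
\]
The claim follows from $m\ge(m+2)/2$ and $5n\le250/\tau_c$.

For $r=\infty$, use the same plant with $g=0$, no constraints, $f_0=|\xi|+4+\frac12\|p\|^2$ and $S_s=0$. Then (D$_\infty$) holds, and the last computation gives the term in $E$. \hfill$\Box$

\section{Proof of Proposition \ref{linear}}\label{p:linear}
This is a small-gain argument of the kind used in \cite{Liao,Zanelli}. Constants may now also depend on $P,W,Q,\Theta,c$ and $\tau$.

The function $\sqrt{f_0}$ is a seminorm, so the last step of Appendix \ref{p:geo} shows that $\sqrt V$ is Lipschitz on $\X$. On $\X_\phi$,
\[
\|\po(x)\|+\|Px\|\le C\sqrt{V(x)},\qquad\sqrt{V(x)}\le C\|Px\|.
\]
By continuity of $\Theta$, there is $s_0\in(0,\tau]$, independent of $x$, such that $q(\bar x(s,\po(x),x))\ge q(x)/2$ for $s\le s_0$. Property (D$_1$) and $V\le cq$ then give $\sqrt{V(\bar x(\tau,\po(x),x))}\le\alpha_0\sqrt{V(x)}$ for some $\alpha_0\in(0,1)$.

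Let $\hat x_0=x_0$ and $\hat x_{k+1}=\bar x(\tau,p_k,x_k)$. Put $v_k=\sqrt{V(\hat x_k)}$ and $\epsilon_k=\|p_k-\po(\hat x_k)\|+\|x_k-\hat x_k\|$. Lemma \ref{l:geo} gives $A(y)\le CV(y)$. As long as the predictions lie in $\X_\phi$, Lipschitz continuity, Lemma \ref{l:pen} and (\ref{move}) yield
\[
v_{k+1}\le\alpha_0v_k+C\epsilon_k,\qquad\epsilon_{k+1}\le C(v_{k+1}/N+e).
\]
For large $N=\tau/\tau_c$, it follows that $v_{k+1}\le\alpha v_k+Ce$ for $k\ge1$, with $\alpha=(1+\alpha_0)/2$. We have $v_1^2\le U_0\le\phi$. If $Ce\le(1-\alpha)\sqrt\phi$, induction keeps every prediction in $\X_\phi$, so Proposition \ref{cert} applies to every run. Finally, $v_1\le C(\|Px_0\|+\|p_0\|)$ and $\|Px_k\|\le C(v_k+e)$. Iterating the recursion proves the claim. \hfill$\Box$

\end{document}
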